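# A Short Correctness Proof for the Systematic Plan Adaptor

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPA algorithm of Hanks and Weld solves a planning problem by refining a stored plan and retracting its decisions. Their proof that SPA is sound, complete, and systematic assumes the same three properties of the generative planner SNLP. We give a proof from first principles, for STRIPS actions with variables, that needs only two lemmas. One says that retraction undoes a refinement. The other says that, among the ways of making a decision, at most one fits inside any given plan, and that a valid action sequence can always be followed.

Like the original, the proof requires a starting plan without superfluous structure and, for completeness, a fair search order. We require alternative variable bindings to be mutually exclusive, and we count a plan's recorded reasons as part of the plan. Then only the starting plan can be visited twice. Small examples show that this assertion fails without the last two conventions.

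## 1. Introduction

A planner that starts from an old solution has to be able to change its mind. It must add what the new problem requires and withdraw what no longer helps. Moving in both directions creates two risks: the search may miss a solution, or it may rebuild a plan it has already seen.

Hanks and Weld (1995) designed SPA to avoid both. Their main result has three parts:

- **Soundness:** a plan returned by SPA achieves the goal.
- **Completeness:** from a library plan without superfluous structure, a fair search covers the whole plan graph, and so solves any solvable problem.
- **Systematicity:** apart from the library plan itself, no plan is visited twice, and different branches of the search have no refinement in common.

### 1.1 Motivation

The published proof has two layers. One claim and five lemmas relate SPA's search to the graph searched by SNLP. The properties of that graph are taken from McAllester and Rosenblitt (1991), who develop a ground planner and then lift it to actions with variables.

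We replace both layers by one observation: *the nodes of the search tree that embed in a given plan R lie on a single branch.* Taking R to be a node of the tree gives systematicity. When R describes a valid action sequence, the branch continues until it reaches a solution, which gives completeness. Variables are handled directly, and no result about SNLP is assumed.

The proof uses Hanks and Weld's hypotheses on the library plan and the search order. It also fixes three points in the reading of their algorithm: binding alternatives are exclusive, a step is not deleted while links still enter it, and reasons count as part of a plan. Section 6 shows why each is needed.

Section 2 describes earlier arguments and what we take from them. Sections 3 and 4 define refinement and adaptation, and Section 5 proves the theorem.

## 2. Previous Work on Systematic Planning

SNLP (McAllester & Rosenblitt, 1991) protects a causal link from steps that add its condition as well as from steps that delete it. As a result, an action sequence determines its own links: each precondition is supplied by the last earlier step that affects it, and steps can be identified by working back from the goal. We use both ideas. Letting a known solution guide the planner's choices is also a standard way to prove completeness; see, for example, Penberthy and Weld (1992).

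Kambhampati, Knoblock, and Yang (1995) interpret a partial plan as a *candidate set* of ground action sequences. A refinement is complete if it loses no solutions, and systematic if it produces disjoint sets. This is the closest precedent for our Lemma 2. The difference is that we test a plan against arbitrary plans, including partial ones. Disjointness of candidate sets does not by itself exclude repeating a plan whose candidate set is empty. Every plan embeds in itself, so in our proof such dead ends need no separate treatment.

The picture of adaptation as a tree search begun at an interior node is due to Hanks and Weld (1995). Ihrig and Kambhampati (1997) observe that a different adaptation method, derivational replay, inherits SNLP's properties because it changes only the order of search. Both arguments rest on the SNLP theorems. We keep the picture, but read the tree off from SPA's own run, so there is no second algorithm to compare it with.

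## 3. Generative Planning

### 3.1 Data Structures

An *action* has finitely many preconditions, add effects, delete effects, and binding constraints. Preconditions and effects are atoms whose arguments are variables or constants. Binding constraints are equations and disequations. A problem supplies finitely many *ordinary* actions and two special ones: *initial*, which adds the initial conditions, and *goal*, whose preconditions are the goals. An action *touches* an atom if it adds or deletes it.

A *ground instance* gives an action's variables values that satisfy its binding constraints. A *valid sequence* consists of ground instances of *initial*, some ordinary actions, and *goal*, in that order, such that every precondition holds when it is needed. Execution starts from the empty state and applies each action's deletions before its additions.

A *step* is a copy of an action with its own variables. A *plan* consists of:

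- finitely many steps, including exactly one initial step and one goal step;
- *links* $i \xrightarrow{Q} j$ from a *producer* $i$ to a precondition $Q$ of a *consumer* $j$, at most one for each precondition of each step;
- a consistent set of ordering and binding constraints.

Consistency means that the constraints have a *model*: a total order of the steps, with values for the variables, that satisfies them. The ground sequence given by a model is a *linearization*. The *null plan* has only the two special steps, with *initial* ordered before *goal*.

A *pair* is a link $i \xrightarrow{Q} j$ together with a third step $t$. It is a *threat* if, in some model, $t$ lies between $i$ and $j$ and touches $Q$. A *flaw* is a threat or a precondition without a link. A *solution* is a plan without flaws.

### 3.2 Refining Plans

The conditions "$i$ adds $Q$" and "$t$ does not touch $Q$" are Boolean combinations of finitely many equations between arguments. Each can therefore be split into finitely many **mutually exclusive** *cases*, where a case is a set of binding constraints. For example, Hanks and Weld split $(x,y)\ne(u,v)$ into $\{x\ne u\}$ and $\{x=u,\ y\ne v\}$. We fix any such splittings, depending only on the actions and the precondition involved.

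The planner makes two kinds of *decision*.

1. To *establish* precondition $Q$ of $j$, it chooses a producer $i$, either an existing step or a new copy of an ordinary action. It adds the link $i \xrightarrow{Q} j$, the ordering $i<j$, and one case of "$i$ adds $Q$." A new step also brings its action's binding constraints, and orderings that place it between *initial* and *goal*. Its name is immaterial.
2. To *protect* the pair $(i \xrightarrow{Q} j,\ t)$, it adds $t<i$, or $j<t$, or $i<t<j$ together with one case of "$t$ does not touch $Q$."

Every constraint is tagged with a *reason* naming the step or decision that brought it, so a plan records its decisions.

**Definition:** *A plan is* well-formed *if every ordinary step produces a link, and its links and constraints are exactly those brought by the null plan, by its steps, and by decisions on its preconditions and pairs, at most one decision on each.*

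This is the hypothesis that the plan has no superfluous steps or constraints (Hanks & Weld, 1995, Sections 5.2 and 6.3).

A *question* of a well-formed plan $P$ is a precondition or pair that has no decision. Every flaw is a question, since an established precondition has a link and a protected pair is not a threat. For a question $F$, the *$F$-children* of $P$ are the consistent results of making one decision on $F$. These are the plans returned by Hanks and Weld's `CorrectFlaw`. There are finitely many, and they are well-formed.

## 4. Plan Adaptation

### 4.1 Retracting Decisions

A decision may be withdrawn when nothing else depends on it.

**Definition:** *Every protection is* exposed. *The decision establishing a link is* exposed *if both of the following hold:*

1. *No protection mentions the link.*
2. *If it is the only link produced by an ordinary step $s$, then no protection mentions $s$ and no link enters $s$.*

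To *retract* an exposed decision is to delete its constraints and its link, if it has one. An ordinary step left producing no link is deleted too, with its constraints.

**Lemma 1:** *Every well-formed plan $P$ other than the null plan has an exposed decision. Retracting any exposed decision gives a well-formed plan $P'$ with one decision fewer, and $P$ is an $F$-child of $P'$ for the reopened question $F$.*

If $P$ has a protection, that protection is exposed. Otherwise $P$ has a link, since it is not null. Choose a link whose producer is earliest in some model. No link enters that producer, so the decision establishing the chosen link is exposed.

Now retract any exposed decision. By the definition of exposure, nothing that remains mentions a deleted link or step. Every remaining ordinary step still produces a link, and deleting constraints preserves consistency. So $P'$ is well-formed. Restoring what was deleted is one of the decisions on $F$ listed in Section 3.2. ∎

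### 4.2 The Adaptation Loop

In this notation SPA is the following procedure, where $P_0$ is the library plan fitted to the new problem.

```
function AdaptationLoop(P0): Plan or failure
1  Frontier := {<P0, UP>, <P0, DOWN>}
2  while Frontier is not empty do
3      remove some entry <P, d> from Frontier       (this visits P)
4      if P is a solution then return P
5      if d = DOWN then
6          choose a flaw F of P; add <C, DOWN> for each F-child C of P
7      else if P has an exposed decision then
8          retract one, obtaining P' and F; add <P', UP>
9          add <C, DOWN> for each F-child C of P' not isomorphic to P
10 return failure
```

Two plans are *isomorphic* if they have the same steps, links, and constraints up to renaming steps and their variables. Isomorphism ignores reasons. A run is *fair* if it either halts or eventually removes every entry placed on the frontier. Breadth-first search, which SPA uses, is fair because each entry generates finitely many others.

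## 5. Soundness, Completeness, and Systematicity

**Definition:** *A* plan tree *has the null plan as its root. Each node is either a childless solution or is* split *on one of its questions $F$, in which case its children are exactly its $F$-children.*

This is Hanks and Weld's plan graph, except that we allow a split on a question that is not a flaw. SPA makes such a split when it retracts a protection that other constraints have made unnecessary. Two nodes are *on different branches* if neither is an ancestor of the other.

**Theorem 1:** *Run SPA, with exclusive cases, from any well-formed plan $P_0$, making the choices in lines 3, 6, and 8 in any way. The visited plans are nodes of a plan tree $T$ for which the following hold.*

1. Soundness. *Every linearization of a returned plan is valid.*
2. Completeness. *A fair run visits every node of $T$ unless it first returns a solution. Every valid sequence has a subsequence that linearizes a solution in $T$. Hence a fair run returns a solution whenever a valid sequence exists.*
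3. Systematicity. *Each node is visited at most once, except that $P_0$ may be visited once with each tag. Nodes on different branches have no common refinement, even up to isomorphism, and if both are solutions they have no common linearization. Distinct nodes are non-isomorphic unless both lie on the path from the root to $P_0$, where they record different numbers of decisions.*

The proof rests on one relation between plans.

**Definition:** *An* embedding *of $P$ in $R$ is an injection $h$ from the steps of $P$ to those of $R$ that preserves actions and takes links to links, such that every constraint of $P$, renamed by $h$, holds in every model of $R$.*

Embeddings compose, isomorphisms are embeddings, and a plan embeds in its children by inclusion.

A valid sequence $\sigma$ gives a plan $R_\sigma$. Its steps are the members of $\sigma$, and its constraints fix their order and the values of their variables. Each precondition is linked to the last earlier step that touches it. Because $\sigma$ is valid, that step exists and adds the precondition.

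**Lemma 2:** *Let $P$ be a well-formed plan, $F$ a question of $P$, and $R$ any plan.*

- *(a) There is at most one embedding of $P$ in $R$.*
- *(b) At most one $F$-child of $P$ embeds in $R$.*
- *(c) If $R=R_\sigma$ and $P$ embeds in $R$, then some $F$-child does.*

For (a), the images of the initial and goal steps are forced. The image of a link's consumer forces the image of its producer, since $R$ has at most one link for each precondition. Every ordinary step of $P$ produces a link and the ordering is acyclic, so a chain of links leads from that step to the goal. Thus every image is forced.

For (b) and (c), an embedding of a child restricts to an embedding of $P$. We may therefore assume that $P$ has an embedding $h$, and by (a) we need only ask which children it extends to.

Suppose $F$ is a pair $(i\xrightarrow{Q}j,\ t)$. Its protections are mutually exclusive, so at most one holds in a model of $R$. In $R_\sigma$ one does hold: $h(t)$ comes before $h(i)$, or after $h(j)$, or lies between them and so does not touch $Q$.

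Suppose $F$ is a precondition $Q$ of $j$. A child can embed only if $R$ links this precondition of $h(j)$ to some step $r$, which is then unique. The child's producer must map to $r$. If $r=h(i)$, injectivity forces the producer to be the existing step $i$. Otherwise it must be a new copy of $r$'s action, which is ordinary. The case is forced as well, since the cases are exclusive. In $R_\sigma$ the step $r$ exists, precedes $h(j)$, and adds $Q$. So one case holds, as do the constraints that a new step would bring.

For either kind of question, the decision found in $R_\sigma$ is consistent with $P$, because $\sigma$ supplies a model of both. It therefore gives a child that embeds in $R_\sigma$. ∎

We now obtain $T$ from the run. Imagine every entry being expanded, including any the run left unexpanded and all their successors. Use the run's choices where it made them and arbitrary choices elsewhere. Ignore line 4, and let a DOWN solution generate nothing.

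By Lemma 1, the UP entries form a chain $P_0,P_1,\dots,P_k$ that ends at the null plan, with each $P_m$ an $F$-child of $P_{m+1}$ for the reopened question $F$. By Lemma 2(b) with $R=P_m$, no other $F$-child is isomorphic to $P_m$. Line 9 therefore supplies exactly the remaining children. Line 6 supplies all the children of each DOWN plan that is not a solution. So the entries are the nodes of a plan tree $T$, with two entries for $P_0$ and one for every other node.

### 5.1 Soundness

Take any model of a well-formed solution and any precondition $Q$ of a step $j$. There is a link $i\xrightarrow{Q}j$, whose constraints make $i$ precede $j$ and add $Q$. No step between them touches $Q$, since that would be a threat. Hence $Q$ holds when $j$ is executed, and the linearization $\sigma$ is valid. Additional facts in the starting state would not affect this argument. ∎

We have also shown that $i$ is the last step before $j$ to touch $Q$. So a well-formed solution embeds in $R_\sigma$ for each of its linearizations $\sigma$.

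### 5.2 Completeness

A fair run that returns no solution expands every entry it generates, so it visits all of $T$.

Let $\sigma$ be valid. The root of $T$ embeds in $R_\sigma$. As long as the current node is not a solution, Lemma 2(c) lets us descend to a child that also embeds in $R_\sigma$. Each descent adds a decision. But a well-formed plan that embeds in $R_\sigma$ has no more decisions than $R_\sigma$ has preconditions and pairs. The descent therefore ends at a solution, and the images of its steps form a subsequence of $\sigma$ that linearizes it. ∎

### 5.3 Systematicity

Each entry is removed at most once, which gives the bound on visits.

Fix any plan $R$. The set of nodes that embed in $R$ is closed under taking parents, and by Lemma 2(b) it contains no two siblings. Hence **no two nodes on different branches embed in the same plan**. This rules out a common refinement. With $R=R_\sigma$, it also rules out a common linearization $\sigma$ of two such solutions.

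Finally, suppose distinct nodes $N$ and $N'$ are isomorphic. Both embed in $N$, so one is an ancestor of the other, say $N$ of $N'$. Let $M$ be the parent of $N'$. Then $N'$ embeds in $N$ and hence in $M$. By Lemma 2(a), this embedding is the identity on the steps of $M$. So the decision leading to $N'$ adds no link, and no constraint that $M$ does not already entail. The question it answers is therefore not a flaw, which means that $M$ was split by a retraction: $M=P_{m+1}$ for some $m$.

Now $N'$ embeds in $M$ and hence in $P_m$, so $N'=P_m$ by Lemma 2(b). Both $N$ and $N'$ thus lie on the chain $P_0,\dots,P_k$, whose members have different numbers of decisions. This completes the proof of Theorem 1. ∎

## 6. On the Assumptions

The following examples explain the wording of Theorem 1. They are not part of its proof.

### 6.1 Superfluous structure

Add to the null plan a step with an unachievable precondition. There is nothing to retract and no refinement is a solution, so SPA fails even if the problem is solvable. Hanks and Weld recognize this difficulty, and also suggest discarding superfluous structure during the search. If the resulting well-formed plan is entered with both tags, Theorem 1 applies to the search that descends from it and gives completeness.

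### 6.2 Exposed decisions

Hanks and Weld describe a decision as exposed when nothing else depends on it. Their formal definition omits the requirement that no link enter a step about to be deleted. Without it, retracting the second link of *initial* → $A$ → *goal* would leave a link into a missing step. We follow their informal description.

### 6.3 Exclusive cases

The original presentation makes the cases exclusive for protection but does not say so for establishment. Consider an action that adds $p(x),p(y),q(x),q(y)$, and goals that include $p(a)$ and $q(a)$. With overlapping cases, one step can supply these goals using $x=a$ and then $y=a$, or using $y=a$ and then $x=a$. The results are isomorphic plans on different branches.

Only systematicity is affected. Neither Section 5.1 nor Lemma 2(c) uses exclusivity. Any extra child discarded in line 9 is isomorphic to $P_m$, so the descent of Section 5.2 can continue from $P_m$ instead.

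### 6.4 Reasons

If reasons are ignored, the original systematicity claim is false along the retraction chain. Let $A$ add $g_1$ and $r$ and delete $g_2$. Let $B$ require $r$ and add $g_2$. Link $A$ and $B$ to the goals $g_1$ and $g_2$, protect the second link by $A<B$, and then link $A$ to $B$. The last decision records $A<B$ a second time.

Now fit this plan to a problem with a third goal. Retracting the protection gives an isomorphic plan with fewer reasons. Theorem 1 shows that such repetitions cannot occur off the chain.

### 6.5 Subsequences

Not every valid sequence linearizes a node. If there are no goals, for instance, the null plan is the only node. The statement that every solution appears in the plan graph must therefore allow unnecessary actions to be dropped. By Theorem 1, a valid sequence with no valid proper subsequence is itself a linearization of a solution in $T$.

## 7. Conclusions

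From a well-formed starting plan, and with exclusive binding cases, SPA's guarantees follow from two facts. Retraction undoes a refinement, so the entries of a run form a plan tree. Causal links make embeddings unique, so the nodes that fit inside any one plan lie on one branch. Comparing nodes with a valid sequence gives completeness under fair search, and comparing them with each other gives systematicity. Taking $P_0$ to be the null plan recovers the corresponding properties of lifted SNLP, which the original proof took as its starting point.
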